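# Pure Exploration from Binary Feedback on an Unknown Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification with Bernoulli rewards on a stochastic feedback graph whose activations are hidden, so that a missing observation looks like a zero reward. Russo, Song and Pacchiano (2025) showed that this problem is unsolvable when nothing is known about the graph. We determine its complexity when some of the unknown edge probabilities are known to coincide, as they do in every undirected graph. The characteristic time $T^\star$ is then governed by effective resistances in an electrical network that the learner designs. We give an algorithm that attains $T^\star$ exactly as $\delta\to0$ and has guarantees at every confidence level. On each undirected instance with comparable means, the best possible sample complexity is $\tilde\Theta(K+T^\star\ln(1/\delta))$. Having to discover the graph adds a cost that we determine in the worst case, up to logarithms.

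## 1 INTRODUCTION

In online learning with a feedback graph, choosing a vertex reveals the rewards of its out-neighbours (Mannor and Shamir, 2011; Alon et al., 2015). In a stochastic graph, each edge delivers its observation only with some probability (Esposito et al., 2022). Most of this literature concerns regret. For pure exploration, H. Chen et al. (2024) settled unions of cliques, and Russo et al. (2025) found the characteristic time of general stochastic graphs, together with an asymptotically optimal algorithm.

That algorithm relies on telling which edges were activated. With clicks or purchases this is usually impossible, because a friend who saw an offer and declined looks like one who never saw it. The learner can estimate only the products $G_{v,u}\mu_u$, and Russo et al. (2025, Proposition 4) deduce that the best arm is unidentifiable. Binary rewards are thus left without a theory.

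Their argument changes the probability of each edge separately. This cannot be done if the graph is undirected, since then $G_{v,u}\mu_u/(G_{u,v}\mu_v)=\mu_u/\mu_v$. Ratios of means can be passed along paths, and their errors accumulate as resistances do. We solve the resulting exploration problem for an arbitrary pattern of ties between edges.

- **Characteristic time.** $T^\star$ is sandwiched between two optimal resistance designs (Theorem 1). For example, hiding the activations costs a constant factor on a three-dimensional torus, a factor $\ln K$ on a two-dimensional torus, and a factor $K$ on a ring.
- **An optimal algorithm.** One algorithm, given no bound on any parameter, is asymptotically optimal and has a finite-confidence bound (Theorem 2). The bound applies even when most edges never fire, so that their probabilities cannot be estimated.
- **Matching bounds at fixed confidence.** On undirected graphs with comparable means, we determine up to logarithms both the complexity of each instance and the worst-case price of not knowing the graph (Corollary 1).

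Several ingredients are classical. Connectivity is the usual identifiability condition in two-way models, including click models (M. Chen et al., 2024), and Tjur (1991) related block designs to electrical networks. Conditioning away multiplicative nuisance parameters goes back to Rasch (1960); see also Fienberg and Larntz (1976). Komiyama et al. (2017) study regret with unknown position biases. Our elimination scheme follows Fiez et al. (2019), and our asymptotic test follows Chernoff (1959) and Garivier and Kaufmann (2016).

Two difficulties remain at finite confidence. First, the allocation must be optimized on a sparsely observed graph without overfitting it. Second, maximum likelihood is biased when parameters are numerous (Neyman and Scott, 1948; Mason et al., 2022). Resistance bounds for pairwise comparisons need many samples per edge or carry a residual term (Hendrickx et al., 2019; Y. Chen, 2023). The bound of Yang and Ma (2026) uses algebraic connectivity, and that of Jun et al. (2021) has a burn-in larger by a factor of the dimension. We therefore prove the confidence bound that we need.

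## 2 PROBLEM SETTING

### 2.1 Graphs with Tied Edges

Let $V=[K]$ with $K\ge2$. The learner knows a matrix $A\in[0,1]^{K\times K}$ and a colouring $c:V^2\to\mathcal C$. The activation probabilities are
$$G_{v,u}=A_{v,u}\,g_{c(v,u)},\qquad g\in[0,1]^{\mathcal C}\text{ unknown}.$$
Colours on which $A$ vanishes are ignored.

**Example 2.1.**
1. If $A\equiv1$ and all colours differ, we obtain the uninformed setting of Russo et al. (2025).
2. With one colour, the graph is known up to scale.
3. With $c(v,u)=v$, each vertex has its own unknown response rate.
4. With $A\equiv1$ and $c(v,u)=\{v,u\}$, the graph is an arbitrary unknown undirected graph. We call this the *undirected setting*.

### 2.2 Best Arm Identification with Hidden Activations

A model is a pair $\nu=(g,\mu)$, where $\mu\in(0,1)^K$ has a unique maximizer $a^\star$ with mean $\mu^\star$. Pulling $v$ reveals only independent bits
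$$Z_u\sim\mathrm{Ber}(q_{v,u}),\qquad q_{v,u}=G_{v,u}\mu_u,\qquad u\in V.$$
An algorithm pulls vertices adaptively, stops at time $\tau$, and recommends $\hat a$. It is *$\delta$-PC* if $\mathbb P_\nu(\tau<\infty,\hat a\ne a^\star)\le\delta$ for every model.

**Notation.** We use logarithmic gaps $\Delta_u=\ln(\mu^\star/\mu_u)$, and set
$$d_u=\min(1,\Delta_u),\qquad b=\mu^\star/\min_u\mu_u,\qquad L=\ln(e/\delta).$$
Allocations $\omega$ are probability vectors on $V$. We write $\mathrm{osc}(\phi)=\max_u\phi_u-\min_u\phi_u$, and $\mathrm{kl}$ for the Bernoulli divergence. The letter $C$ denotes universal constants.

### 2.3 The Calibration Network

Take one node for each arm and one for each colour. Given weights $W\in\mathbb R_+^{K\times K}$ and $n\in\mathbb R_+^K$, each pair $(v,u)$ adds conductance $n_vW_{v,u}$ between $u$ and $c(v,u)$. The energy of a potential $\phi$ on the arms is
$$Q^W_n(\phi)=\min_{z\in\mathbb R^{\mathcal C}}\sum_{v,u}n_vW_{v,u}(\phi_u-z_{c(v,u)})^2 .$$
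This is a quadratic form on $\mathbf 1^\perp$. It is monotone and homogeneous in each of $W$ and $n$, and superadditive in $n$.

The *effective resistance* $R^W_n(u,w)$ is the least $R$ such that $(\phi_u-\phi_w)^2\le R\,Q_n^W(\phi)$ for all $\phi$, and is infinite if there is none. Let $D^W_n(S)=\max_{u,w\in S}R_n^W(u,w)$. We omit $W$ when $W=q$.

**Definition 1 (Network quantities).**
$$T_R=\min_\omega\max_{u\ne a^\star}\frac{R_\omega(a^\star,u)}{d_u^2},\qquad \rho(S)=\min_\omega D_\omega(S),\qquad\rho=\rho(V).$$
The model is *connected* if $\rho<\infty$. In the undirected setting, this means that $G$ is connected.

The function $\sqrt{R_\omega}$ satisfies the triangle inequality, and testing $\phi=\mathbf 1_{\{u\}}$ gives $R_\omega(u,w)\ge1$ for $u\ne w$. Therefore
$$\rho\ge1,\qquad T_R\ge\max_{u\neq a^\star}d_u^{-2},\qquad \rho(S)\le4T_R\max_{u\in S}d_u^2. \tag{1}$$

## 3 SAMPLE COMPLEXITY LOWER BOUNDS

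### 3.1 The Characteristic Time

Define
$$I_a(p,\omega)=\inf_{\nu':\,a^\star(\nu')\ne a}\ \sum_{v,u}\omega_v\,\mathrm{kl}(p_{v,u},q'_{v,u}),\qquad (T^\star)^{-1}=\sup_\omega I_{a^\star}(q,\omega).$$
The results of this section are proved in Appendix A.

**Theorem 1.** *For $\delta<1/2$, every $\delta$-PC algorithm satisfies $\mathbb E_\nu\tau\ge T^\star\,\mathrm{kl}(\delta,1-\delta)$. With $f(s)=e^s-1-s$,*
$$(1-\mu^\star)\min_\omega\max_{u\ne a^\star}\frac{R_\omega(a^\star,u)}{f(\Delta_u)}\ \le\ T^\star\ \le\ \min_\omega\max_{u\ne a^\star}\frac{R_\omega(a^\star,u)}{f(-\Delta_u)}. \tag{2}$$
*Consequently,*
$$\frac{T^\star}{e}\le T_R\le\frac{\min\{bT^\star,\ 2T^\star+2\rho\}}{1-\mu^\star}. \tag{3}$$
*If the model is not connected, every $\delta$-PC algorithm has $\mathbb P_\nu(\tau<\infty)\le2\delta$.*

**Discussion and scaling.** The ratio of the two sides of (2) tends to one as $\mu^\star$ and the gaps tend to zero. If all colours differ, no two arms are connected, and we recover the impossibility result of Russo et al. (2025). With one colour the network is a star, and
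$$R_\omega(a^\star,u)=\frac1{\mu^\star m_{a^\star}}+\frac1{\mu_um_u},\qquad m=G^\top\omega,$$
which has the form of their characteristic time. Between these extremes, the cost depends on the global geometry of the graph.

**Example 3.1 (The price of hiding activations).** In the undirected setting, let $2G$ be the adjacency matrix of a connected vertex-transitive graph, with degree $k$ and largest effective resistance $r_G$. Let $\mu^\star=1/2$ and let all gaps equal $\Delta\le1$.

Then $T^\star\asymp\rho/\Delta^2$. The map $\omega\mapsto D^G_\omega(V)$ is convex and invariant under automorphisms, so the uniform allocation minimizes it. Hence $T^\star\asymp Kr_G/\Delta^2$. With observed activations, the formula of Russo et al. (2025) has order $K/(k\Delta^2)$.

| Graph | Observed activations | Hidden activations |
|---|---|---|
| Ring | $K/\Delta^2$ | $K^2/\Delta^2$ |
| Two-dimensional torus | $K/\Delta^2$ | $K\ln K/\Delta^2$ |
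| Three-dimensional torus | $K/\Delta^2$ | $K/\Delta^2$ |
| Loopless clique | $1/\Delta^2$ | $1/\Delta^2$ |

### 3.2 Two Costs That the Characteristic Time Misses

Both statements below concern the undirected setting with $\delta\le1/4$.

**Proposition 1.** *On every model, every $\delta$-PC algorithm has $\mathbb E_\nu\tau\ge(K-1)/2$.*

**Proposition 2.** *Let $K\ge4$ be even and $p\in(0,1]$. For every $\delta$-PC algorithm there is a model with $b=2$ and $T_R\asymp\rho\asymp1/p$ on which $\mathbb E_\nu\tau\ge K/(32p)$.*

Thus discovering the graph can cost order $K\rho$, even when this is $K$ times the characteristic time.

## 4 THE CaE-FG ALGORITHM

CaE-FG (Calibrate and Eliminate for Feedback Graphs) turns the observed ones into pairwise comparisons, learns a network of low resistance, and discards arms that are provably worse than another.

It accepts an optional forecast $\tilde G$ of the graph, with default $\tilde G=A$. Let $\gamma\in[1,\infty]$ be the least number such that $s\tilde G\le G\le\gamma s\tilde G$ entrywise for some $s>0$. The algorithm does not know $\gamma$, and its correctness does not depend on the forecast.

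### 4.1 Estimation Procedure

**Draw$(n)$.** For all $v,u$, generate independent $N_{v,u}\sim\mathrm{Poi}(n_v)$. Pull $v$ exactly $\max_uN_{v,u}$ times. Let $X_{v,u}$ count the ones in coordinate $u$ during the first $N_{v,u}$ of these pulls.

The counts $X_{v,u}\sim\mathrm{Poi}(n_vq_{v,u})$ are independent. Since $\mathbb E\max_uN_{v,u}\le\ln(K\,\mathbb Ee^{N_{v,1}})$, the expected number of pulls is at most $2\|n\|_1+K\ln K$.

**Compare$(n,y)$.** Here $n$ and $y$ are positive vectors, and $y$ is a guess of $\mu$ up to scale. Set
$$s_{k,u}=\sum_{v:\,c(v,u)=k}n_vA_{v,u}y_u,\qquad s_k=\sum_us_{k,u}.$$
Run Draw$(n)$. Treat each one counted in $X_{v,u}$ as a win of $u$ against an opponent $w$, drawn with probability $s_{k,w}/s_k$, where $k=c(v,u)$. Discard it if $w=u$.

List the comparisons in random order. If comparison $i$ involves $u<w$, put $x_i=e_u-e_w$, and let $Y_i=1$ if $u$ won and $Y_i=-1$ otherwise. Lemma 3 shows that, given the $x_i$, the outcomes are independent and
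$$\mathbb P(Y_i=1)=\frac1{1+e^{-x_i^\top\theta}},\qquad\theta=\ln(\mu/y). \tag{4}$$
The unknown $g$ has disappeared. Let $M=\sum_ix_ix_i^\top$. Write $r(u,w)$ for effective resistance in the comparison multigraph, and $\bar r$ for its maximum.

**Certified estimates.** Fix a level $B\ge1$ and draw independent standard exponential variables $E_i$. Put
$$\alpha_i(\vartheta)=E_i-\tfrac12\left(B+1+Y_ix_i^\top\vartheta\right),\qquad\psi(\alpha)=\min\{4,\max\{\alpha,0\}\}.$$
Call $\vartheta\in\mathbf 1^\perp$ *$B$-certified* if
$$\sum_iY_i\psi(\alpha_i(\vartheta))x_i=0,\qquad \mathrm{osc}(\vartheta)\le B+1,\qquad\sum_{i:\,1\le\alpha_i(\vartheta)\le3}x_ix_i^\top\succeq\frac{e^{-B}}{50}M. \tag{5}$$
The first condition says that $\vartheta$ minimizes a convex function, and the third makes the minimizer unique. One convex program therefore finds a certified vector whenever there is one.

Let $C_0=288000$. Call $(B,\lambda)$ *admissible* if $C_0e^B\bar r\lambda\le1$, and define the width
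$$\varepsilon_{B,\lambda}(u,w)=\sqrt{C_0e^B\,r(u,w)\,\lambda}.$$

**Proposition 3.** *Fix the $x_i$, assume (4), and let $(B,\lambda)$ be admissible.*

*(a) For every $\theta$, with probability at least $1-K^2e^{-\lambda}$, every $B$-certified $\vartheta$ satisfies*
$$|(\vartheta-\theta)_u-(\vartheta-\theta)_w|<\varepsilon_{B,\lambda}(u,w)\quad\text{for all }u\ne w.$$

*(b) If $\mathrm{osc}(\theta)\le B$, a $B$-certified vector exists with probability at least $1-2K^2e^{-\lambda}$.*

The proof is in Appendix B.2. The margins $E_i$ thin the data according to the outcome, as in local case-control sampling (Fithian and Hastie, 2014). They are chosen so that the loss agrees, where it matters, with a random function whose law is exactly symmetric about $\theta$. There is then no bias to control.

### 4.2 Sampling Rule

Let $\Omega$ be the set of allocations with all entries at least $1/(2K)$. Let $\mathrm{Des}(W,S)$ minimize the convex function $D^W_\omega(S)$ over $\omega\in\Omega$.

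**Survey$(N,y)$.** Run Draw$((N/K)\mathbf 1)$. Let $X_k$ be the total count of colour $k$, and let $\sigma_k=\sum_{c(v,u)=k}A_{v,u}y_u$. Return
$$\hat q_{v,u}=\frac{K}{N}\,\frac{A_{v,u}y_u}{\sigma_k}X_k,\qquad k=c(v,u).$$

A design fitted to $\hat q$ may rely on weak edges that fired by chance. The next result, proved in Appendix B.3, shows that averaging it with an earlier design repairs this.

**Proposition 4.** *Let $N\ge2K$, $N\ge CK\rho\ln^2N$ and $\mathrm{osc}(\ln(\mu/y))\le1$. Fix $\pi\in\Omega$ and $S\subseteq V$ before the survey. With probability at least $1-2/N$, the allocation $\pi'=\frac12(\pi+\mathrm{Des}(\hat q,S))$ satisfies*
$$D_{\pi'}(S)\le\rho(S)\max\left\{528,\ \frac{D_\pi(V)}{2\rho}\right\}.$$

With $S=V$, each fresh survey halves the resistance diameter until it is within a constant factor of optimal.

### 4.3 Stopping Rule and Sample Complexity Guarantees

The algorithm opens with a short likelihood test, which secures the exact asymptotic constant. If that test is inconclusive, it runs epochs of doubling length. Every call uses fresh pulls.

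**Algorithm 1: CaE-FG.** Input: $\delta$ and $\tilde G$.

*Opening test.* Let $\bar n=\lceil L\ln(1+L)\rceil$ and $\beta=\ln(2\bar n/\delta)+K^2\ln(\bar n+L+2)$.

1. Pull each vertex $\lceil\sqrt L/K\rceil$ times, obtaining empirical frequencies $p^0$. Choose $(\hat a,\hat\omega)$ maximizing $I_a(p^0,\omega)$.
2. For $n=1,\dots,\bar n$, extend a second sample until each $v$ has $\lceil n\hat\omega_v+\sqrt L/K\rceil$ pulls, with frequencies $p^n$. Return $\hat a$ if $nI_{\hat a}(p^n,\hat\omega)\ge\beta$.

*Epochs.* For $N=2K,4K,8K,\dots$, put $J=\lceil\log_2N\rceil$, $\lambda_0=4\ln N$ and $\lambda=\ln(N^4/\delta)$.

3. Run Compare$(N\,\mathrm{Des}(\tilde G,V),\mathbf 1)$. If for some $B\in[J]$ the pair $(B,\lambda_0)$ is admissible and a $B$-certified $\vartheta$ exists, set $y=e^\vartheta$. Otherwise set $y=\mathbf 1$.
4. Set $\tilde q_{v,u}=\tilde G_{v,u}y_u$, $S=V$ and $\pi=\mathbf 1/K$. Repeat the following phase $2J$ times.
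   - Obtain $\hat q$ from Survey$(N,y)$.
   - Set $\omega=\frac14\big(\pi+\mathrm{Des}(\hat q,S)+\mathrm{Des}(\tilde q,S)+\mathrm{Des}(\tilde q,V)\big)$. Then replace $\pi$ by $\frac12(\pi+\mathrm{Des}(\hat q,V))$.
   - Run Compare$(N\omega,y)$. If $(1,\lambda)$ is admissible and a $1$-certified $\vartheta$ exists, put $\hat\theta=\vartheta+\ln y$ and delete from $S$ every $u$ with $\hat\theta_w-\hat\theta_u>\varepsilon_{1,\lambda}(u,w)$ for some $w\in V$.
   - If $S$ has one element, return it. If $S$ is empty, end the epoch.

**Theorem 2.** *For every $A$, colouring and forecast, CaE-FG is $\delta$-PC. On every connected model:*

*(1) it is asymptotically optimal,*
$$\lim_{\delta\to0}\frac{\mathbb E_\nu\tau}{\ln(1/\delta)}=T^\star;$$

*(2) for every $\delta\in(0,1)$,*
$$\mathbb E_\nu\tau\le C(K+H)\ln^3(K+H),\qquad H=\min\Big\{T_RL+b^2K\rho,\ \ \gamma\,(T_RL+b^3\rho)\Big\}.$$

The proof is in Appendix B.4. The range $b$ multiplies only terms that involve neither $\delta$ nor the inverse gaps. Combining the theorem with (1), (3) and Section 3 gives the following.

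**Corollary 1.** *Consider connected undirected models with $\mu^\star\le1/2$ and $b=O(1)$, and let $\delta\le1/4$.*

*(a) For each such model, the infimum of $\mathbb E_\nu\tau$ over algorithms that are $\delta$-PC on all undirected models is*
$$\tilde\Theta\big(K+T^\star\ln(1/\delta)\big).$$
*CaE-FG attains it with any forecast that is correct within a constant factor.*

*(b) Without a forecast, CaE-FG uses $\tilde O(T^\star\ln(1/\delta)+K\rho)$ pulls in expectation. The first term is necessary on every model, and the second is necessary in the worst case.*

## 5 CONCLUSIONS

Binary rewards with hidden activations are learnable exactly when ties between edges connect the arms, and their cost is governed by effective resistance. CaE-FG attains the characteristic time asymptotically on every connected model. On undirected graphs with comparable means, its finite-confidence bounds are tight up to logarithms in the sense of Corollary 1.

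We do not know whether the powers of $b$ in Theorem 2 are necessary. The ties are assumed to be exact, and the constants have not been tuned for practical use.

# Supplementary Material

## A Sample Complexity Lower Bounds

### A.1 Proof of Theorem 1

**Change of measure.** Let $N_v(t)$ count the pulls of $v$ up to time $t$. By Kaufmann et al. (2016, Lemma 1), every event $\mathcal E$ determined at time $\tau\wedge t$ satisfies
$$\sum_{v,u}\mathbb E_\nu[N_v(\tau\wedge t)]\,\mathrm{kl}(q_{v,u},q'_{v,u})\ge\mathrm{kl}(\mathbb P_\nu(\mathcal E),\mathbb P_{\nu'}(\mathcal E)).$$
We may assume $\mathbb E_\nu\tau<\infty$. Take $\mathcal E=\{\tau\le t,\hat a=a^\star\}$, let $t\to\infty$, and minimize over alternatives $\nu'$. This proves the first claim.

For (2) we use
$$\mathrm{kl}(p,p')=\int_p^{p'}\frac{x-p}{x(1-x)}\,dx,\qquad p\,f\!\left(\ln\frac{p'}p\right)=\int_p^{p'}\frac{x-p}{x}\,dx .$$
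The first quantity is at least the second. It is at most $(1-\mu^\star)^{-1}$ times the second when $p,p'\le\mu^\star$. Also, $f(s)/s^2=\int_0^1(1-t)e^{ts}dt$ is increasing.

**Upper bound in (2).** Fix $\omega$ and an alternative with finite divergence and $\mu'_u>\mu'_{a^\star}$. Drop the terms with $\omega_vq_{v,w}=0$. Put $\phi_w=\ln(\mu'_w/\mu_w)$ and $z_k=\ln(g_k/g'_k)$. The divergence is at least
$$\sum_{v,w}\omega_vq_{v,w}f(\phi_w-z_{c(v,w)}),$$
and $\phi_u-\phi_{a^\star}>\Delta_u$.

Clip all potentials to $[\phi_{a^\star},\phi_{a^\star}+\Delta_u]$. Each difference moves towards zero without changing sign, so the sum does not increase. For $|s|\le\Delta_u$ we have $f(s)\ge s^2f(-\Delta_u)/\Delta_u^2$. The clipped potential has energy at least $\Delta_u^2/R_\omega(a^\star,u)$. Hence the divergence is at least $f(-\Delta_u)/R_\omega(a^\star,u)$.

**Lower bound in (2).** Fix $\omega$ and $u\ne a^\star$. Choose potentials $(\phi,z)$ in $[0,1]$ with $\phi_{a^\star}=0$, $\phi_u=1$ and energy $1/R_\omega(a^\star,u)$. Set
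$$s=\min_{w:\,\phi_w>0}\frac{\Delta_w}{\phi_w}\le\Delta_u,\qquad\mu'_w=\mu_we^{s\phi_w},\qquad g'_k=g_ke^{-sz_k}.$$
Then $g'\le g$ and $\mu'\le\mu^\star$, and some arm other than $a^\star$ has mean $\mu^\star$. Raising that mean slightly shows that $(g',\mu')$ is a limit of alternatives. Since $f(sx)\le x^2f(s)$ for $|x|\le1$,
$$I_{a^\star}(q,\omega)\le\frac{f(\Delta_u)}{(1-\mu^\star)R_\omega(a^\star,u)}.$$

**Proof of (3).** We have $f(-\Delta_u)\ge d_u^2/e$ and $f(\Delta_u)\le bd_u^2$. These give $T^\star\le eT_R$ and $(1-\mu^\star)T_R\le bT^\star$.

For the remaining bound, average the minimizer on the left of (2) with an allocation attaining $\rho$. The first handles the arms with $\Delta_u\le1$, for which $f(\Delta_u)\le d_u^2$. The second handles the others, for which $d_u=1$.

**Disconnected models.** In the construction above, let $(\phi,z)$ indicate the nodes outside the component of $a^\star$ under the uniform allocation. Then $q'=q$. Probabilities over a finite horizon are continuous in $q$, so $\mathbb P_\nu(\tau\le t,\hat a=a^\star)\le\delta$ for every $t$. Adding the error probability gives $\mathbb P_\nu(\tau<\infty)\le2\delta$. ∎

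### A.2 Proof of Proposition 1

Fix $v\ne a^\star$. Raise $\mu_v$ to some $\mu'_v\in(\mu^\star,1)$, and multiply the probability of each edge at $v$ by $\mu_v/\mu'_v$. Pulls of all other vertices have the same law as before, and $v$ is now best. Thus
$$\mathbb P_\nu(\tau<\infty,\ \hat a=a^\star,\ N_v(\tau)=0)\le\delta.$$
If $\mathbb E_\nu\tau<\infty$, it follows that $v$ is pulled with probability at least $1-2\delta\ge1/2$. Sum over $v$. ∎

### A.3 Proof of Proposition 2

Let $K=2k$, $\mu_1=1/2$, and $\mu_u=1/4$ otherwise. Let $\nu_0$ consist of cliques of weight one on $[k]$ and on $V\setminus[k]$. Let $\nu_i$ add a bridge of weight $p$ between $i$ and $k+i$.

In $\nu_i$, put mass $1/4$ on each end of the bridge and spread the rest uniformly. Resistances within a clique are then $O(1)$, and the bridge has resistance $O(1/p)$. Under every allocation the bridge has resistance at least $1/p$. So $T_R\asymp\rho\asymp1/p$.

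Couple the runs on $\nu_0$ and $\nu_i$ until the bridge first emits a one. This happens by time $t$ with probability at most $p\,\mathbb E_{\nu_0}[N_i(t)+N_{k+i}(t)]$, which is at most $pt/k$ for some $i$.

Take $t=\lfloor k/(4p)\rfloor$. Since $\nu_0$ is disconnected, Theorem 1 gives $\mathbb P_{\nu_i}(\tau\le t)\le2\delta+1/4\le3/4$. Therefore $\mathbb E_{\nu_i}\tau\ge(t+1)/4\ge K/(32p)$. ∎

## B Analysis of CaE-FG

### B.1 Preliminary Lemmas

All quadratic forms act on $\mathbf 1^\perp$. Let $\ell(s)=\min(s^2,|s|)$.

**Lemma 1 (Matrix Chernoff bound).** *Let $X_i$ be independent Bernoulli or Poisson variables. Let $0\preceq P_i\preceq P$ be fixed forms, with $P$ positive definite, and put $U=\sum_iX_iP_i$. Each of*
$$U\preceq2\,\mathbb EU+tP,\qquad U\succeq\tfrac12\mathbb EU-tP$$
*holds with probability at least $1-Ke^{-t}$.*

*Proof.* Normalize $P$ to the identity. Then $\ln\mathbb Ee^{\pm X_iP_i}\preceq(\mathbb EX_i)(e^{\pm P_i}-\mathrm{Id})$. On $[0,1]$ we have $e^x-1\le2x$ and $e^{-x}-1\le-x/2$.

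For independent symmetric matrices, $\mathbb E\,\mathrm{tr}\exp\sum_iM_i\le\mathrm{tr}\exp\sum_i\ln\mathbb Ee^{M_i}$ (Tropp, 2012, Lemma 3.4). Including a deterministic summand shows that $\mathbb E\,\mathrm{tr}\,e^{U-2\mathbb EU}$ and $\mathbb E\,\mathrm{tr}\,e^{\mathbb EU/2-U}$ are at most $K$. Apply Markov's inequality. ∎

**Lemma 2 (Maurey, 1991).** *Let $\zeta$ have independent coordinates with density $\frac12e^{-|x|}$. For Borel sets $\mathcal D,\mathcal D'$,*
$$\mathbb P(\zeta\in\mathcal D)\,\mathbb P(\zeta\in\mathcal D')\le\exp\Big(-\frac1{36}\inf_{x\in\mathcal D,\,x'\in\mathcal D'}\sum_i\ell(x_i-x'_i)\Big).$$

This is the set form of Maurey's property $(\tau)$, a version of Talagrand's inequality for the exponential measure. His cost function is $s^2/36$ for $|s|\le4$ and $\frac29(|s|-2)$ otherwise, and is therefore at least $\ell(s)/36$.

**Lemma 3.** *The output of Compare$(n,y)$ satisfies (4). If $\mathrm{osc}(\theta)\le B$ and $2e^Bt\,D_n(V)\le1$, then with probability at least $1-Ke^{-t}$ we have $r(u,w)\le2e^BR_n(u,w)$ for all $u,w$.*

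*Proof.* By Poisson splitting, the numbers of wins of $u$ over $w$ are independent Poisson variables with means $\Lambda_{u,w}e^{\theta_u}$, where
$$\Lambda_{u,w}=\sum_kg_ks_{k,u}s_{k,w}/s_k .$$
Since $\Lambda$ is symmetric, conditioning on the total for each pair gives (4). The star–mesh identity
$$\sum_{u<w}\frac{s_{k,u}s_{k,w}}{s_k}(\phi_u-\phi_w)^2=\min_z\sum_us_{k,u}(\phi_u-z)^2$$
gives $\mathbb EM\succeq2e^{-B}Q_n$. Lemma 1 with $P=D_n(V)Q_n$ then gives $M\succeq\frac12e^{-B}Q_n$. ∎

### B.2 Estimation: Proof of Proposition 3

Centre $\theta$ so that it lies in $\mathbf 1^\perp$. Let $t_i=x_i^\top\theta$ and $\kappa_i=1/(2\cosh(t_i/2))$. Then $\mathbb P(Y_i=j)=\kappa_ie^{jt_i/2}$ for $j=\pm1$.

**Step 1: a symmetric loss.** Let $\zeta$ be as in Lemma 2, and let $F$ be the distribution function of one coordinate. The function $\ln F$ is $1$-Lipschitz.

Almost surely, exactly one sign $j$ satisfies $F(j\zeta_i)<\kappa_ie^{jt_i/2}$. Call it $Y_i$, and set
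$$E_i=\ln\big(\kappa_ie^{Y_it_i/2}/F(Y_i\zeta_i)\big).$$
Then $Y_i$ has the correct law, and $E_i$ is standard exponential given $Y_i$. We use this representation of the data.

For both signs $j$, define
$$\alpha_i^j(h,\zeta)=\ln\kappa_i-\ln F(j\zeta_i)-\tfrac12(B+1+jx_i^\top h),\qquad \Phi(h,\zeta)=\sum_{i,j}\int_0^{\alpha_i^j(h,\zeta)}\psi(x)\,dx .$$
The loss $\Phi$ is convex and differentiable in $h$. Since $\alpha_i^j(-h,-\zeta)=\alpha_i^{-j}(h,\zeta)$, we have $\Phi(-h,-\zeta)=\Phi(h,\zeta)$.

For $j=Y_i$ we have $\alpha_i^j(h,\zeta)=\alpha_i(\theta+h)$. For $j=-Y_i$,
$$\alpha_i^j(h,\zeta)\le-\tfrac12\big(B+1+jx_i^\top(\theta+h)\big).$$
So whenever $\mathrm{osc}(\theta+h)\le B+1$, the unobserved signs contribute nothing, and
$$\nabla_h\Phi(h,\zeta)=-\tfrac12\sum_iY_i\psi(\alpha_i(\theta+h))x_i. \tag{6}$$

**Step 2: stability of minimizers.** Let $\mathcal K\subseteq\mathbf 1^\perp$ be closed, convex and symmetric. Let $h$ and $h'$ minimize $\Phi(\cdot,\zeta)$ and $\Phi(\cdot,\zeta')$ over $\mathcal K$. Put
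$$\mathcal I(h,\zeta)=\{i:\ \alpha_i^j(h,\zeta)\in[1,3]\text{ for some }j\}.$$
We claim that
$$\sum_{i\in\mathcal I(h,\zeta)}\ell\big(x_i^\top(h-h')\big)\le160\sum_i\ell(\zeta_i-\zeta'_i). \tag{7}$$

For a pair $(i,j)$, write $\alpha=\alpha_i^j(h,\zeta)$, $\alpha'=\alpha_i^j(h',\zeta')$ and $s=-jx_i^\top(h-h')/2$. Then $\alpha-\alpha'=s+\eta$ with $|\eta|\le|\zeta_i-\zeta'_i|$. Adding the two first-order optimality inequalities gives
$$\sum_{i,j}(\psi(\alpha)-\psi(\alpha'))\,s\le0.$$
We bound each summand from below.

- If $|\eta|\le|s|/2$, the summand is nonnegative. If also $\alpha\in[1,3]$, it is at least $|s|\min(1,|s|/2)\ge\ell(s)/2$.
- If $|\eta|>|s|/2$, its absolute value is at most $2|\eta|\min(4,3|\eta|)\le8\ell(\eta)$. Moreover $\ell(s)/2\le2\ell(\eta)$.

In both cases the summand is at least $\frac12\ell(s)\mathbf 1\{\alpha\in[1,3]\}-10\ell(\eta)$. Summing, and using $\ell(x/2)\ge\ell(x)/4$, proves (7).

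**Step 3: reflection.** Call $(h,\zeta)$ *curved* if $\sum_{i\in\mathcal I(h,\zeta)}x_ix_i^\top\succeq e^{-B}M/50$. Fix $u\ne w$, and write $\varepsilon=\varepsilon_{B,\lambda}(u,w)$.

Let $\mathcal D$ be the set of $\zeta$ for which some minimizer $h$ over $\mathcal K$ is curved and has $h_u-h_w\ge\varepsilon$. It is the projection of a closed set, hence Borel. By symmetry, each $\zeta'\in-\mathcal D$ has a minimizer $h'$ with $h'_u-h'_w\le-\varepsilon$.

For such a pair, the energy $m=(h-h')^\top M(h-h')$ satisfies
$$m\ge4\varepsilon^2/r(u,w)=4C_0e^B\lambda.$$
We also have $|x_i^\top(h-h')|\le\sqrt{\bar rm}$ and $\ell(s)=s^2/\max(1,|s|)$. So the left side of (7) is at least
$$\frac{e^{-B}}{50}\cdot\frac{m}{\max(1,\sqrt{\bar rm})}\ \ge\ \frac{C_0\lambda}{25}.$$
The last step uses monotonicity in $m$ and admissibility.

By (7), $\sum_i\ell(\zeta_i-\zeta'_i)\ge C_0\lambda/4000=72\lambda$. The sets $\mathcal D$ and $-\mathcal D$ have equal probability, so Lemma 2 gives
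$$\mathbb P(\zeta\in\mathcal D)\le e^{-\lambda}. \tag{8}$$

**Step 4: part (a).** If $\vartheta$ is certified, then by (5) and (6), $h=\vartheta-\theta$ is a curved minimizer over $\mathcal K=\mathbf 1^\perp$. Apply (8) to all ordered pairs. No bound on $\theta$ has been used.

**Step 5: part (b).** Let $\mathcal I_0=\{i:\alpha_i(\theta)\in[\frac32,\frac52]\}$. Since $|t_i|\le B$, each $i$ belongs to $\mathcal I_0$ independently with probability
$$2\kappa_ie^{-(B+1)/2}(e^{-3/2}-e^{-5/2})\ge0.08\,e^{-B}.$$
Lemma 1 with $P=\bar rM$ gives, except with probability $Ke^{-\lambda}$,
$$\sum_{i\in\mathcal I_0}x_ix_i^\top\succeq(0.04e^{-B}-\lambda\bar r)M\succeq e^{-B}M/50.$$

Let $h$ minimize $\Phi$ over the compact set $\mathcal K=\{h\in\mathbf 1^\perp:\mathrm{osc}(h)\le1\}$. For $i\in\mathcal I_0$ we have $\alpha_i(\theta+h)\in[1,3]$. So $\theta+h$ satisfies the last two conditions in (5), and $(h,\zeta)$ is curved.

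All widths are at most one. By (8), $\mathrm{osc}(h)<1$ except with further probability $K^2e^{-\lambda}$. Then $h$ is interior, its gradient vanishes, and (6) gives the first condition in (5). ∎

### B.3 Sampling Rule: Proof of Proposition 4

Write $s=N/K$ and $\hat Q=Q^{\hat q}$. Then $\hat Q_\omega=\sum_kX_kP_{k,\omega}$, where
$$P_{k,\omega}(\phi)=\frac1{s\sigma_k}\min_z\sum_{c(v,u)=k}\omega_vA_{v,u}y_u(\phi_u-z)^2\le\frac{\mathrm{osc}(\phi)^2}{s}.$$
The assumption on $y$ gives $q/e\le\mathbb E\hat q\le eq$. Hence $Q_\omega/e\preceq\mathbb E\hat Q_\omega\preceq eQ_\omega$.

**A good design remains good in the survey.** Let $\omega^\circ\in\Omega$ give weight $1/4$ to an allocation attaining $\rho(S)$, weight $1/4$ to one attaining $\rho$, and weight $1/2$ to the uniform allocation. Then $\mathrm{osc}(\phi)^2\le4\rho\,Q_{\omega^\circ}(\phi)$.

By Lemma 1 with $t=2\ln N$, except with probability $1/N$,
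$$\hat Q_{\omega^\circ}\succeq\Big(\frac1{2e}-\frac{8\rho\ln N}{s}\Big)Q_{\omega^\circ}\succeq\frac16Q_{\omega^\circ}.$$
Thus $\hat\omega=\mathrm{Des}(\hat q,S)$ satisfies
$$D^{\hat q}_{\hat\omega}(S)\le24\rho(S). \tag{9}$$

**A uniform bound on overfitting.** Given $\omega\in\Omega$, round its entries up to powers of two. This gives $\omega\le\omega'\le2\omega$, with entries $2^{-i}$ for $0\le i\le\log_2N$.

Let $\omega^{(i)}$ keep only the entries of $\omega'$ that are at least $2^{-i}$, and let $\omega^{(-1)}=0$. The vector $\omega^{(i)}$ has at most $2^{i+1}$ nonzero entries. It therefore has at most $N^{2^{i+2}}$ possible values, and it determines $\omega^{(i-1)}$.

The minimizing $z$ for $\omega^{(i-1)}$ can be taken in $[\min\phi,\max\phi]$. Using the same $z$ for $\omega^{(i)}$ shows that
$$0\le\big(P_{k,\omega^{(i)}}-P_{k,\omega^{(i-1)}}\big)(\phi)\le\frac{2^{-i}}s\mathrm{osc}(\phi)^2\le\frac{2^{-i}}sD_\pi(V)\,Q_\pi(\phi).$$
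Apply Lemma 1 with $t=2^{i+3}\ln N$ to every possible $\omega^{(i)}$, at every level $i$. Except with total probability $1/N$, all increments satisfy
$$\hat Q_{\omega^{(i)}}-\hat Q_{\omega^{(i-1)}}\preceq2\,\mathbb E\big[\hat Q_{\omega^{(i)}}-\hat Q_{\omega^{(i-1)}}\big]+\frac{8\ln N}{s}D_\pi(V)\,Q_\pi .$$
Sum over $i$, and use $4e<11$ and $s\ge C\rho\ln^2N$. Simultaneously for all $\omega\in\Omega$,
$$\hat Q_\omega\preceq11\,Q_\omega+\frac{D_\pi(V)}{96\rho}\,Q_\pi. \tag{10}$$

**Conclusion.** Superadditivity gives $Q_{\hat\omega}+Q_\pi\preceq2Q_{\pi'}$. By (9) and (10), for $u,w\in S$,
$$(\phi_u-\phi_w)^2\le24\rho(S)\,\hat Q_{\hat\omega}(\phi)\le48\rho(S)\max\Big\{11,\frac{D_\pi(V)}{96\rho}\Big\}Q_{\pi'}(\phi).$$
This is the claim. ∎

### B.4 Sample Complexity Analysis: Proof of Theorem 2

#### Correctness

Condition on the first sample of the opening test, and suppose $\hat a\ne a^\star$. Let $n_v$ be the sample sizes at step $n$. The true model is feasible in the definition of $I_{\hat a}$, so
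$$nI_{\hat a}(p^n,\hat\omega)\le\sum_{v,u}n_v\,\mathrm{kl}(p^n_{v,u},q_{v,u}).$$
There are at most $(\bar n+L+2)^{K^2}$ values of $p^n$. Each value for which the right side is at least $\beta$ has probability at most $e^{-\beta}$. Summing over $n$, the opening test errs with probability at most $\delta/2$.

In a phase, condition on the past and on the $x_i$. By Proposition 3(a), $a^\star$ is deleted with probability at most $K^2\delta/N^4$, whatever $y$ is. The total over an epoch is at most $2JK^2\delta/N^4\le\delta/(2N)$. The total over all epochs is at most $\delta/2$.

#### Part (2)

Fix an epoch with $N\ge CH\ln^2N$, for a large enough $C$. We use $O(J)$ events below. Each fails with conditional probability $O(1/N)$, so all hold with probability at least $9/10$. They include the event that $a^\star$ is never deleted.

We use two facts about designs. Every $\omega\in\Omega$ has $D_\omega(V)\le2K\rho$. Also, if $sq\le W\le\kappa sq$ for some $s>0$, then
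$$D_{\mathrm{Des}(W,S)}(S)\le2\kappa\rho(S), \tag{11}$$
because averaging any allocation with the uniform one gives a point of $\Omega$.

*Calibration.* By these facts, the design in step 3 has diameter at most $2\min\{K,\gamma b\}\rho$. Let $B_0=\lceil\ln b\rceil$, so that $e^{B_0}\le eb$. Since $H\ge b^2\min\{K,\gamma b\}\rho$, we have $B_0\le J$, and Lemma 3 shows that $(B_0,\lambda_0)$ is admissible.

By Proposition 3(b), step 3 finds a certified vector. By part (a), applied to all admissible levels, the chosen vector gives $\mathrm{osc}(\ln(\mu/y))\le1$.

*Designs.* We claim that in each of the last $J$ phases,
$$D_\omega(S)\le\Gamma\rho(S)\quad\text{and}\quad D_\omega(V)\le\Gamma\rho, \tag{12}$$
for a number $\Gamma$ with $\Gamma T_RL\le CH$.

If $H=\gamma(T_RL+b^3\rho)$, apply (11) to $\tilde q$ with $\kappa=e\gamma$. This gives (12) with $\Gamma=8e\gamma$.

Otherwise $H\ge K\rho$, and Proposition 4 applies. Initially $D_\pi(V)\le K\rho$. After $J$ phases, and from then on, $D_\pi(V)\le528\rho$. Apply Proposition 4 also to the current set $S$. Since $\omega\ge\pi/4$ and $\omega\ge\frac14(\pi+\mathrm{Des}(\hat q,S))$, we obtain (12) with $\Gamma=2112$.

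*Progress.* Consider one of these phases, and let $d=\max_{u\in S}d_u$. By (1) and (12),
$$D_{N\omega}(V)\le4\Gamma T_R/N,\qquad D_{N\omega}(S)\le4\Gamma T_Rd^2/N.$$
Since $\lambda\le5L\ln N$, Lemma 3 shows that $(1,\lambda)$ is admissible and that all widths within $S$ are at most $d/4$.

By Proposition 3, a certified vector exists and its errors are smaller than the widths. Every $u\in S$ with $\Delta_u\ge d/2$ then has $\hat\theta_{a^\star}-\hat\theta_u>d/4$, and is deleted. So $d$ at least halves.

After $J$ such phases, every remaining gap is below $2^{-J}\le1/N$. By (1), only $a^\star$ remains.

*Expected time.* An epoch makes at most $4J+1$ calls to Draw, so it has expected cost $O(J(N+K\ln K))$. Every epoch with $N\ge C(K+H\ln^2(K+H))$ stops with conditional probability at least $9/10$. The cost bound grows by a factor of at most four from one epoch to the next. Summing the resulting geometric series gives $C(K+H)\ln^3(K+H)$.

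The opening test uses at most $\bar n+2\sqrt L+2K$ pulls. This obeys the same bound because $H\ge L$.

#### Part (1)

We first show that $I_a(p,\omega)$ is continuous on the compact set of pairs for which $p$ vanishes wherever $A$ does.

For fixed $(p,\omega)$, the objective is continuous in $(g',\mu')$, with values in $[0,\infty]$. Its infimum is therefore unchanged if we restrict to $g'\in(0,1)^{\mathcal C}$, or pass to the compact closure of the set of alternatives. The first description makes $I_a$ an infimum of finite continuous functions, hence finite and upper semicontinuous. The second makes it a minimum of a jointly lower semicontinuous function over a compact set, hence lower semicontinuous.

Fix $\epsilon\in(0,1/T^\star)$. By uniform continuity and the choice of $(\hat a,\hat\omega)$, there is $\eta>0$ with the following property. If $\|p^n-q\|_\infty\le\eta$ for all $0\le n\le\bar n$, then
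$$I_{\hat a}(p^n,\hat\omega)\ge1/T^\star-\epsilon\quad\text{for all }n.$$
By Hoeffding's inequality, this event fails with probability at most $2K^2(\bar n+1)e^{-2\eta^2\sqrt L/K}$.

As $\delta\to0$, we have $\beta/L\to1$ and $\bar n/L\to\infty$. So for small $\delta$, on this event the opening test stops within
$$\frac{\beta}{1/T^\star-\epsilon}+1+2\sqrt L+2K$$
pulls. On its complement, the conditional expected cost is $O(L\ln^3L)$ by the proof of part (2), since the epochs use fresh samples. This contribution tends to zero.

Letting $\epsilon\to0$ gives $\limsup_{\delta\to0}\mathbb E_\nu\tau/\ln(1/\delta)\le T^\star$. Theorem 1 gives the matching lower limit. ∎
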